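# A One-Pass Proof of the Error Bound for Positive and Unlabeled Learning with Augmented Classes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Positive and Unlabeled learning with Augmented Classes (PUAC) trains a three-class predictor from one positive sample and two unlabeled samples. Li et al. gave an unbiased risk estimator for this problem and a bound on its estimation error. Such bounds are normally assembled from concentration, symmetrization and contraction theorems. We give a self-contained proof that uses a short inequality about one example and a single induction over the data. The printed result needs two corrections: one weight of the estimator lacks a factor, and the deviation terms lack a factor of 2. We prove the corrected theorem with the original complexity constants and confidence level, and show that no factor below 2 can be used.

## 1 Introduction

Positive and Unlabeled (PU) learning builds a binary classifier without labeled negative examples [2]. In PUAC, introduced by Li et al. [1], test examples may also come from classes that are absent from the PU data. A second unlabeled sample contains these classes. The main guarantee of [1], its Theorem 7, bounds the estimation error of the minimizer of an unbiased risk estimator.

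Earlier research supplies two kinds of tools. One line of work rewrites the risk in terms of observable distributions, for PU data [2], for augmented classes [3, 4], and in general [5, 6]. The closest result is that of Tang et al. [5], who treat any family of unlabeled mixtures with a full-rank prior matrix and give an error bound with different constants. The other line controls the estimation error by Rademacher complexity [7]. It applies McDiarmid's inequality [8], symmetrizes with a ghost sample, and removes the loss by a contraction inequality [9, 10]. Recent expositions still treat symmetrization as a separate stage [11, 12].

However, each of these three stages makes its own pass through the sample, and vector-valued predictors add a further cost. For example, Maurer's contraction inequality [10] takes its constant from Szarek's sharp Khintchine inequality. Applied to the one-versus-rest loss, it gives $2\sqrt6$ where [1] has $4$, even in a one-sided argument. Contracting each coordinate separately avoids Szarek's theorem, but leads to the sum of the coordinate complexities, which can be larger than the vector complexity.

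In this paper we make one pass. A four-line calculation exchanges the centered loss of one example for a random linear term, and one induction performs all the exchanges inside the exponential moment. The proof uses no ghost sample, no complexity of a loss class and no union bound. Its only classical ingredient is Hoeffding's lemma, whose short proof is included.

The ingredients have clear precedents. Carrying an arbitrary offset and taking a supremum over pairs of functions is the method of Meir and Zhang [9], extended to vectors by Maurer [10]. The use of Hoeffding's lemma follows the proof of McDiarmid's inequality. The quantity tracked by the induction resembles the random-playout relaxations of Rakhlin, Shamir and Sridharan [13]. Our contribution is to merge these steps into one argument that reaches the complexity constants of [1], and to correct the statement.

## 2 Preliminaries

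This section recalls the model of [1] and fixes notation.

### 2.1 Problem Setting of PUAC Learning

The labels $k\in\{p,n,a\}$ stand for the positive, negative and augmented classes. Class $k$ has density $p_k$ and prior $\pi_k$. The index $s\in\{p,u,a\}$ refers to a dataset.

**Data generation process.** The three datasets are independent. Dataset $s$ consists of $n_s$ i.i.d. points $x^s_i$ from $P_s$, where

$$P_p=p_p,\qquad P_u=\theta_u^p p_p+\theta_u^n p_n,\qquad P_a=\theta_a^p p_p+\theta_a^n p_n+\theta_a^a p_a. \tag{1}$$

The mixture proportions are known, and $\theta_u^n,\theta_a^a>0$. We omit the parameter $\theta_p^p$ of [1], which equals 1.

### 2.2 Risk Rewrite

For a loss $l$, the supervised risk of $f$ is $R(f)=\sum_k\pi_k\mathbb E_{p_k}\,l(f(x),k)$.

**Definition 1.** Weights $w_{sk}$ *rewrite* the risk if the corrected losses $\tilde l_s(z)=\sum_k w_{sk}\,l(z,k)$ satisfy $R(f)=\sum_s\mathbb E_{P_s}\tilde l_s(f(x))$ for every $f$.

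## 3 Learning from PUAC

We first give the weights and then specify the loss. Proofs of the numbered results are in the Appendix.

### 3.1 Risk Rewrite for PUAC

**Theorem 2.** The following weights, with rows $p,u,a$ and columns $p,n,a$, rewrite the risk:

$$
(w_{sk})=\begin{pmatrix}
\pi_p&-\dfrac{\theta_u^p\pi_n}{\theta_u^n}&\dfrac{(\theta_a^n\theta_u^p-\theta_a^p\theta_u^n)\pi_a}{\theta_u^n\theta_a^a}\\[2ex]
0&\dfrac{\pi_n}{\theta_u^n}&-\dfrac{\theta_a^n\pi_a}{\theta_u^n\theta_a^a}\\[2ex]
0&0&\dfrac{\pi_a}{\theta_a^a}
\end{pmatrix}.
$$

This is [1, Theorem 2], and a triangular case of the formula in [5]. We read the undefined $\pi_u$ of [1] as $\pi_n$, and we have restored the factor $\theta_u^p$ in the upper right entry. Without that factor, the constant loss $1$ would have rewritten risk $1+\pi_a\theta_a^n/\theta_a^a$.

By Theorem 2, an unbiased estimator of $R(f)$ is

$$\widehat R(f)=\sum_s\frac1{n_s}\sum_{i=1}^{n_s}\tilde l_s(f(x_i^s)).$$

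Let $\hat f$ and $f^*$ minimize $\widehat R$ and $R$, respectively, over a class $\mathcal F$.

### 3.2 Practical Implementation

**Loss function.** A predictor $f=(f_p,f_n,f_a)$ is trained with the one-versus-rest loss

$$l(z,k)=\phi(z_k)+\sum_{j\ne k}\phi(-z_j).$$

Let $I$ be a symmetric interval, possibly $\mathbb R$, that contains all scores. On $I$, assume that $\phi$ is $L_\phi$-Lipschitz and $0\le\phi\le C_\phi/3$. These are the assumptions of [1], imposed only where $\phi$ is evaluated. This reading is needed for convex losses, since a bounded convex function on $\mathbb R$ is constant. We do not use convexity.

**Constants.** Put $K_s=\max_k|w_{sk}|$ and $(m_p,m_u,m_a)=(3,2,1)$. Row $s$ has at most $m_s$ nonzero weights, so on $I^3$

$$|\tilde l_s(z)-\tilde l_s(z')|\le m_sK_sL_\phi\|z-z'\|_1,\qquad B_s:=\sup\tilde l_s-\inf\tilde l_s\le m_sK_sC_\phi. \tag{2}$$

## 4 Theoretical Analysis

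In this section we state the exchange inequality for one example, extend it to a sample, and obtain the error bound.

Throughout, $\sigma,\sigma_1,\sigma_2,\dots$ are uniform on $\{-1,1\}^3$ and independent of each other and of the data. Suprema range over $\mathcal F$ and are assumed measurable. In expectations, signs are averaged first. We use the vector Rademacher complexity [10]

$$\mathfrak R_{n_s}(\mathcal F)=\mathbb E\sup_f\frac1{n_s}\sum_{i=1}^{n_s}\sigma_i\cdot f(x_i^s).$$

The complexity of a vector class is not defined explicitly in [1]. The one above is at most the sum of the three coordinate complexities, so our theorem also holds under that convention. Section 5.2 discusses a third reading.

**Lemma 3.** Let $X$ be a random point. Let $h(f,x)$ be bounded and satisfy $|h(f,x)-h(g,x)|\le L\|f(x)-g(x)\|_1$, and put $\bar h(f)=\mathbb E\,h(f,X)$. For every bounded $A:\mathcal F\to\mathbb R$,

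$$\mathbb E\sup_f\big[A(f)+\bar h(f)-h(f,X)\big]\le\mathbb E\sup_f\big[A(f)+4L\,\sigma\cdot f(X)\big].$$

The offset $A$ is arbitrary, so it can hold the contributions of all other examples. This gives the next lemma.

**Lemma 4.** Let $X_1,\dots,X_N$ be independent. Let $h_i$ satisfy the hypothesis of Lemma 3 with constant $L_i$, and suppose $|h_i|\le b_i$. Put

$$D_i(f,x)=\mathbb E\,h_i(f,X_i)-h_i(f,x),\qquad S_i(f)=4L_i\,\sigma_i\cdot f(X_i).$$

For every bounded $A$ and every $\lambda>0$,

$$\ln\mathbb E\exp\Big(\lambda\sup_f\Big[A(f)+\sum_{i\le N}D_i(f,X_i)\Big]\Big)\le\lambda\,\mathbb E\sup_f\Big[A(f)+\sum_{i\le N}S_i(f)\Big]+\frac{\lambda^2}2\sum_{i\le N}b_i^2 .$$

The points need not have the same distribution, so Lemma 4 applies to the three datasets together. Write the complexity and deviation terms of [1] as

$$\Gamma=12K_pL_\phi\mathfrak R_{n_p}(\mathcal F)+8K_uL_\phi\mathfrak R_{n_u}(\mathcal F)+4K_aL_\phi\mathfrak R_{n_a}(\mathcal F),\qquad d_s=m_sK_sC_\phi\sqrt{\frac{\ln(4/\delta)}{2n_s}},$$

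and let $d=d_p+d_u+d_a$.

**Theorem 5 (estimation error).** For $0<\delta<2$, with probability at least $1-\delta/2$,

$$R(\hat f)-\min_{f\in\mathcal F}R(f)\;\le\;\Gamma+\sqrt{2\ln\frac2\delta\,\sum_s\frac{B_s^2}{n_s}}\;\le\;\Gamma+2d. \tag{3}$$

In particular, if $\mathfrak R_{n_s}(\mathcal F)=O(n_s^{-1/2})$, the error is $O(n_p^{-1/2}+n_u^{-1/2}+n_a^{-1/2})$ in probability.

**Comparison with the printed bound.** The bound in [1, Theorem 7] reads $\Gamma+d$. The three uniform deviation bounds in [1, Lemma 6] add up to $\Gamma/2+d$. The usual inequality $R(\hat f)-R(f^*)\le2\sup_f|R(f)-\widehat R(f)|$ therefore gives $\Gamma+2d$, whereas the printed statement doubles only the first term. Theorem 5 is at least as strong as this consequence of their lemma. The next section shows that $\Gamma+d$ is false in general.

## 5 Examples

We examine the statement from three sides: the factor 2, the meaning of the complexity, and cases where the printed bound holds. The proof of Theorem 5 does not use this section.

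**Common setup.** In Sections 5.1 and 5.2 the classes have disjoint supports, $\theta_u^n=\theta_a^a=1$ and $I=[-1,1]$. The sample sizes are $n_p=n_u=r$ and $n_a=Mr$, with $M$ and $r$ odd. The priors are the pooled proportions $(\pi_p,\pi_n,\pi_a)=(1,1,M)/(M+2)$. The weight matrix is then $\operatorname{diag}(\pi_p,\pi_n,\pi_a)$, with or without the correction in Theorem 2. Put $v=(-1,-1,1)$.

### 5.1 Necessity of the Factor 2

**Proposition 6.** For every $\kappa<2$ there are a PUAC problem with the square loss, a class of two predictors, and a $\delta\in(0,1)$ such that $R(\hat f)-R(f^*)>\Gamma+\kappa d$ with probability at least $\delta$.

Taking $\kappa=1$ refutes the printed bound.

### 5.2 Meaning of the Complexity

For $\mathcal F=\mathcal G^3$, one cannot read $\mathfrak R_{n_s}(\mathcal F)$ as the scalar complexity of $\mathcal G$ and keep the constants in $\Gamma$. Take $\phi(z)=1-z$, and let $\mathcal G$ consist of all measurable $\pm1$-valued functions. Its scalar complexity is 1, and $R(f^*)=0$.

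One empirical minimizer has zero loss on the training points and on classes $p$ and $n$, and equals $-v$ elsewhere. Its risk is $6M/(M+2)$, while this reading gives $\Gamma=(20+4M)/(M+2)$. For $M>10$, fixed $\delta$ and large $r$, even $\Gamma+2d$ would fail.

### 5.3 Cases Where the Printed Bound Holds

**Proposition 7.** If $d_p,d_u\le 9d/16$ and $d_a\le d/4$, the middle expression in (3) is at most $\Gamma+d$.

For example, the printed bound holds with its original constants when the three ratios $K_s/\sqrt{n_s}$ are equal.

## 6 Conclusion

The PUAC estimation error bound follows from an exchange inequality for one example and a single induction. The argument keeps the complexity constants $12,8,4$ and the confidence level $1-\delta/2$. The common factor 2 on the deviation terms cannot be reduced. The separate calibration statement [1, Theorem 5] is neither used nor treated here.

## Appendix A: Proof of the Error Bound

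### A.1 Proof of Theorem 2

Solving (1) in order gives

$$p_p=P_p,\qquad p_n=\frac{P_u-\theta_u^pP_p}{\theta_u^n},\qquad p_a=\frac{\theta_u^nP_a-\theta_a^nP_u+(\theta_a^n\theta_u^p-\theta_a^p\theta_u^n)P_p}{\theta_u^n\theta_a^a}.$$

Thus $\pi_kp_k=\sum_sw_{sk}P_s$. Integrate $l(f(x),k)$ against this identity and sum over $k$. ∎

### A.2 Proof of Lemma 3

Every $z\in\mathbb R^3$ satisfies $\|z\|_1\le2\,\mathbb E|\sigma\cdot z|$. Indeed, we may assume $z\ge0$. Up to an overall sign, $\sigma$ is uniform on $(1,1,1)$, $(-1,1,1)$, $(1,-1,1)$, $(1,1,-1)$, and these four vectors average to $\frac12(1,1,1)$. Now

$$
\begin{aligned}
\mathbb E\sup_f\big[A(f)+\bar h(f)-h(f,X)\big]
&\le\sup_f\big[\tfrac12A(f)+\bar h(f)\big]+\mathbb E\sup_g\big[\tfrac12A(g)-h(g,X)\big]\\
&\le\mathbb E\sup_{f,g}\big[\tfrac12A(f)+\tfrac12A(g)+h(f,X)-h(g,X)\big]\\
&\le\mathbb E\sup_{f,g}\big[\tfrac12A(f)+\tfrac12A(g)+2L\,|\sigma\cdot(f(X)-g(X))|\big]\\
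&=\mathbb E\sup_f\big[A(f)+4L\,\sigma\cdot f(X)\big].
\end{aligned}
$$

The first line splits the supremum, and the second uses $\sup\mathbb E\le\mathbb E\sup$. The third uses the Lipschitz condition, the inequality for $\|z\|_1$, and $\sup\mathbb E\le\mathbb E\sup$ again. For the last line, symmetry in $f$ and $g$ lets us drop the absolute value. The supremum then splits into two halves, which have equal expectations because $-\sigma$ has the law of $\sigma$. ∎

### A.3 Proof of Lemma 4

Hoeffding's lemma [14] states that if $Y$ lies in an interval of length $2b$, then

$$\ln\mathbb Ee^{\lambda Y}\le\lambda\,\mathbb EY+\lambda^2b^2/2.$$

It follows from Taylor's formula: the second derivative of the left side is the variance of $Y$ under a tilted law, which is at most $b^2$.

We induct on $N$, for all bounded $A$ at once. The case $N=0$ is an equality. For $N\ge1$ we may assume that the right side of the lemma is finite. Then each $S_i$ is almost surely bounded on $\mathcal F$, and averaging out $\sigma_N$ shows that

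$$G(x)=\mathbb E\sup_f\Big[A(f)+D_N(f,x)+\sum_{i<N}S_i(f)\Big]$$

is finite. Since $|h_N|\le b_N$, the values of $G$ lie in an interval of length $2b_N$.

Condition on $X_N=x$ and apply the induction hypothesis with the offset $A+D_N(\cdot,x)$. Then apply Hoeffding's lemma. The left side of Lemma 4 is at most

$$\ln\mathbb Ee^{\lambda G(X_N)}+\frac{\lambda^2}2\sum_{i<N}b_i^2\;\le\;\lambda\,\mathbb EG(X_N)+\frac{\lambda^2}2\sum_{i\le N}b_i^2 .$$

Finally, condition on $(X_i,\sigma_i)_{i<N}$ and apply Lemma 3 with the offset $A+\sum_{i<N}S_i$. This gives $\mathbb EG(X_N)\le\mathbb E\sup_f[A(f)+\sum_{i\le N}S_i(f)]$. ∎

### A.4 Proof of Theorem 5

List all training points as $X_1,\dots,X_N$. If $X_i$ belongs to dataset $s$, set

$$h_i(f,x)=\frac{\tilde l_s(f(x))-\tilde l_s(f^*(x))}{n_s}.$$

By (2) we may take $L_i=m_sK_sL_\phi/n_s$ and $b_i=B_s/n_s$. Theorem 2 gives $\sum_i\mathbb Eh_i(f,X_i)=R(f)-R(f^*)$ for each $f$, and the choice of $\hat f$ gives $\sum_ih_i(\hat f,X_i)\le0$. Hence

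$$R(\hat f)-R(f^*)\le Z:=\sup_f\sum_iD_i(f,X_i).$$

Splitting the supremum by dataset gives $\mathbb E\sup_f\sum_iS_i(f)\le\Gamma$. Put $V=\sum_ib_i^2=\sum_sB_s^2/n_s$. The theorem is trivial if $V=0$ or $\Gamma=\infty$. Otherwise, for $t>0$, Lemma 4 with $A=0$ and $\lambda=t/V$ and Markov's inequality give

$$\Pr(Z>\Gamma+t)\le e^{-\lambda t+\lambda^2V/2}=e^{-t^2/(2V)}.$$

Taking $t=\sqrt{2V\ln(2/\delta)}$ proves the first inequality of (3). The second follows from $\sqrt V\le\sum_sB_s/\sqrt{n_s}$ and (2). ∎

## Appendix B: Proofs for the Examples

### B.1 Proof of Proposition 6

Use the common setup with $\phi(z)=(1-z)^2$ and $C_\phi=12$. Then $l(v,a)=0$ and $l(-v,a)=C_\phi$. Fix $t\in(0,1)$ and split the support of $p_a$ into sets $E_\pm$ of mass $(1\pm t)/2$. Let $f$ equal $\pm v$ on $E_\pm$ and $0$ elsewhere, and take $\mathcal F=\{f,-f\}$. Then $R(-f)-R(f)=\pi_aC_\phi t$.

If exactly $(n_a+1)/2$ points fall in $E_-$, the unique empirical minimizer is $-f$. The largest binomial coefficient is at least $2^{n_a}/(n_a+1)$, so this event has probability at least

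$$\delta:=\frac{(1-t)(1-t^2)^{(n_a-1)/2}}{n_a+1}.$$

Let $r\to\infty$ with $t$ and $M$ fixed. By Cauchy–Schwarz, $\mathfrak R_{n_s}(\mathcal F)\le\sqrt{3/n_s}$, so $\Gamma\to0$. Moreover,

$$d=\Big(1+\frac5{\sqrt M}\Big)d_a\;\longrightarrow\;\Big(1+\frac5{\sqrt M}\Big)\frac{\pi_aC_\phi}2\sqrt{-\ln(1-t^2)}.$$

Since $\kappa<2$ and $\sqrt{-\ln(1-t^2)}/t\to1$ as $t\to0$, we can choose $t$ small and $M$ large so that $\kappa$ times this limit is less than $\pi_aC_\phi t$. Any sufficiently large odd $r$ then proves the claim. ∎

### B.2 Proof of Proposition 7

Let $w$ be row $s$ of the weight matrix. Collecting terms gives

$$\tilde l_s(z)=\sum_k\Big[w_k\phi(z_k)+\Big(\sum_{j\ne k}w_j\Big)\phi(-z_k)\Big].$$

Hence $B_s\le C_\phi Q(w)/3$, where $Q(w)=\sum_k|w_k|+\sum_{j<k}|w_j+w_k|$. The function $Q$ is convex, so its maximum on a box is attained at a vertex. On $\{0,\pm1\}^3$ it takes the following values:

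- $3$ for one nonzero entry;
- $4$ for two nonzero entries of opposite sign;
- $6$ for two nonzero entries of equal sign;
- $5$ for three nonzero entries of mixed sign.

Row $p$ lies in $K_p([0,1]\times[-1,0]\times[-1,1])$, so $B_p\le2K_pC_\phi$. Row $u$ lies in $K_u(\{0\}\times[0,1]\times[-1,0])$, so $B_u\le\frac43K_uC_\phi$. Together with $B_a\le K_aC_\phi$ and the hypothesis, this gives

$$2\ln\frac2\delta\,\sum_s\frac{B_s^2}{n_s}\le\frac{16}9d_p^2+\frac{16}9d_u^2+4d_a^2\le d\,(d_p+d_u+d_a)=d^2 .$$

Taking square roots completes the proof. ∎
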